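# Strategic Communication Determines the Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In point-to-point strategic communication, an encoder and a decoder with different distortion functions share a discrete memoryless channel. We ask when two channels are interchangeable, in the sense that they give the same asymptotic outcome for every finite i.i.d. source and every pair of distortion functions. Equal capacities suffice when the players cooperate or when the encoder commits. We prove that the opposite holds when the decoder commits: two finite channels are interchangeable only if they coincide up to relabeling, once redundant inputs are deleted and equivalent outputs are merged. The same condition is necessary and sufficient for the limit sets of Nash equilibrium distortions to agree in every game, for exact and for approximate equilibria.

## I. Introduction

The outcome of communication between a sender and a receiver with different objectives depends on who can commit. Nobody does in the cheap talk game of Crawford and Sobel [2]. The sender commits in Bayesian persuasion [3], and the receiver commits in mechanism design [4]. Le Treust and Tomala [1] place these three games, together with the cooperative problem, over a noisy channel with long blocks. The channel enters each of their four formulas only through its capacity.

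For persuasion, this reduction to capacity is proved in [5]. Decoder commitment over a noiseless link is Lapidoth's mismatched rate-distortion problem [6], for which Kanabar and Scarlett give improved codes [7] and a convexified formula is proposed in [8]. At block length one, noise is known to change the equilibria of cheap talk [9], and games characterize Shannon's ordering of channels [10]. These one-shot results do not say which differences between channels survive block coding.

In this paper, we determine exactly which differences survive, for finite memoryless channels used once per source symbol. With decoder commitment, and with no commitment, every nontrivial difference does. It follows that neither scenario can be solved by a formula in the capacity, or in any other parameters that fail to identify the channel.

The proof has three parts.

1. We build games whose incentive constraints force a channel to simulate any channel that it performs as well as. This uses monotonicity of best responses [11] and indecomposability of polytopes [12], which was brought to screening in [13].
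2. We show that mutual simulation preserves prime tensor factors. This step belongs to the isomorphism problem for correlated sources studied by Marton [14], [15] and by Matveev and Portegies [16]. We prove the statement that we need in full.
3. We recover direct sums by perturbing monotone functionals, using ideas from Strassen's asymptotic spectrum [17] and its probabilistic refinement by Vrana [18].

## II. System model

All alphabets are finite and logarithms are in base 2. A channel $\mathcal T:\mathcal X\to\Delta(\mathcal Y)$ is identified with its matrix, whose rows are indexed by the inputs.

**Definition 1.** A *game* $G$ consists of a source distribution $\mathcal P_U\in\Delta(\mathcal U)$ and distortion functions $d_{\mathsf e},d_{\mathsf d}:\mathcal U\times\mathcal V\to\mathbb R$. At block length $n$, the source $U^n$ is i.i.d., the encoder uses $\sigma:\mathcal U^n\to\Delta(\mathcal X^n)$, the channel is used $n$ times, and the decoder uses $\tau:\mathcal Y^n\to\Delta(\mathcal V^n)$. We set
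$$d^n_{\mathsf e}(\sigma,\tau)=\mathbb E\Big[\frac1n\sum_{t=1}^n d_{\mathsf e}(U_t,V_t)\Big],$$
and similarly for $d^n_{\mathsf d}$. The set $\mathsf{BR}^\varepsilon_{\mathsf e}(\tau)$ contains the strategies $\sigma$ that minimize $d^n_{\mathsf e}(\cdot,\tau)$ up to $\varepsilon$, and $\mathsf{BR}^\varepsilon_{\mathsf d}(\sigma)$ is defined likewise.

**Definition 2.** A channel is *reduced* if its rows are distinct extreme points of their convex hull, and its columns are nonzero and pairwise non-proportional. The *reduced form* of $\mathcal T$ is obtained by keeping one copy of each extreme row, deleting zero columns, and adding up proportional columns. Two channels are *isomorphic* if they differ by a relabeling of inputs and outputs.

Reduction changes none of the games. A deleted input acts as a mixture of the remaining ones. A merged output can be split again by a randomization that does not depend on the input. So reduction only removes duplicate strategies.

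## III. Cooperative scenario and persuasion game

The achievable distortion pairs under cooperation, and the limit value under encoder commitment, depend on $\mathcal T$ only through $\max_p I(X;Y)$; see [1, Theorems 1 and 2] and [5]. In these two scenarios, channels of equal capacity are interchangeable.

## IV. Mechanism design: decoder commitment

**Definition 3.** The decoder's optimal distortion is
$$D_{\mathsf d}(\mathcal T,G)=\inf_n\ \inf_\tau\ \max_{\sigma\in\mathsf{BR}^0_{\mathsf e}(\tau)}d^n_{\mathsf d}(\sigma,\tau).$$

By subadditivity, the infimum over $n$ is also the limit.

**Theorem 1 (Decoder commitment).** *Two finite channels satisfy $D_{\mathsf d}(\mathcal T,G)=D_{\mathsf d}(\mathcal T',G)$ for every game $G$ if and only if their reduced forms are isomorphic.*

## V. Cheap talk game: no commitment

**Definition 4.** Let $\mathsf{NE}^n_\varepsilon$ be the set of pairs $(d^n_{\mathsf e},d^n_{\mathsf d})$ obtained with $\sigma\in\mathsf{BR}^\varepsilon_{\mathsf e}(\tau)$ and $\tau\in\mathsf{BR}^\varepsilon_{\mathsf d}(\sigma)$. We define
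$$\mathcal N_0(\mathcal T,G)=\overline{\bigcup_n\mathsf{NE}^n_0},\qquad \mathcal N_+(\mathcal T,G)=\bigcap_{\varepsilon>0}\overline{\bigcup_n\mathsf{NE}^n_\varepsilon}.$$

Since equilibria can be concatenated, these are the limit sets in Conjecture 1 and Theorem 4 of [1], respectively.

**Theorem 2 (No commitment).** *For two finite channels, the following are equivalent.*

1. $\mathcal N_0(\mathcal T,G)=\mathcal N_0(\mathcal T',G)$ *for every game $G$.*
2. $\mathcal N_+(\mathcal T,G)=\mathcal N_+(\mathcal T',G)$ *for every game $G$.*
3. *Their reduced forms are isomorphic.*

**Remark 1.** The formulas in Theorem 3, Theorem 4 and Conjecture 1 of [1] depend only on the capacity. For each value of the capacity, each formula can therefore be valid in all games for at most one reduced channel, up to isomorphism. In particular, none of them holds in general. The separating game depends on the two channels, and our proof does not bound the size of its alphabets.

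## VI. Proof of Theorems 1 and 2

The "if" parts follow from Sec. II. The converses use the following notions.

**Definition 5.** Call a Nash equilibrium $(\sigma',\tau')$ *encoder-strict* if $\sigma'$ is the only best response to $\tau'$. The channel $\mathcal T$ *dominates* $\mathcal T'$ if the following holds for every game, every encoder-strict equilibrium over $\mathcal T'$ with decoder distortion $D$, and every $\varepsilon>0$. There is a pair $(\sigma,\tau)$ over $\mathcal T$, of some block length $n$, with $\sigma\in\mathsf{BR}^\varepsilon_{\mathsf e}(\tau)$ and $d^n_{\mathsf d}(\sigma,\tau)\le D+\varepsilon$.

**Definition 6.** A *pair* $P=(p,\mathcal T)$ is a channel with an input distribution, also viewed as a law of $(X,Y)$. The noiseless binary channel with uniform input is denoted by $b$.

A *combination* is a finite formal sum $Q=\sum_j r_jP_j$ with $r_j\ge0$. At scale $n$ it has a *block* of $\lfloor r_jn\rfloor$ positions for each $j$. We write $Q^n$ for the law of words $(\mathbf X,\mathbf Y)$ with independent letters, distributed as $P_j$ in block $j$. The quantities $H(X)$, $H(Y)$, $I(X;Y)$ extend linearly to functionals $H_X$, $H_Y$, $I$.

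**Definition 7.** We say that $Q$ *simulates* $Q'$, written $Q\succeq Q'$, if there are finite-valued variables $(R,\mathbf X,\mathbf Y,\mathbf X',\mathbf Y')$ at every scale $n$ such that:

- **(a)** $(\mathbf X',\mathbf Y')$ has law $Q'^n$, and $R$ is independent of $\mathbf X'$.
- **(b)** Given $(R,\mathbf X',\mathbf X)$, the word $\mathbf Y$ is the output of the channels of $Q$ on input $\mathbf X$. In each block $j$, the empirical distribution of $\mathbf X$ tends in probability to $p_j$.
- **(c)** $H(\mathbf X'|\mathbf X,R)+H(\mathbf Y'|\mathbf Y,R)=o(n)$.

Let $\mathbb F$ be the convex set of linear functionals $F$ on formal real sums of pairs such that $F(b)=1$, and $F(Q)\ge F(Q')$ whenever $Q\succeq Q'$.

The tensor product $\otimes$ uses two channels in parallel. The direct sum $\oplus$ has a block-diagonal matrix, and a channel is *indecomposable* if it is not a direct sum.

**Definition 8.** A *prime* is a reduced indecomposable channel with at least two inputs that is not isomorphic to a tensor product of two channels with at least two inputs each. A *prime pair* is a prime with an input distribution of full support.

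**Proposition 1.**

1. *$H_X$ and $I$ belong to $\mathbb F$. If $F(Q)=F(Q')$ for all $F\in\mathbb F$, then $Q\succeq Q'\succeq Q$.*
2. *For $F\in\mathbb F$, the function $p\mapsto F(p,\mathcal T)$ is nonnegative, bounded and concave. The number $\Phi_F(\mathcal T)=\sup_p2^{F(p,\mathcal T)}$ is multiplicative under $\otimes$, additive under $\oplus$, and equal to 1 for the $1\times1$ channel.*

**Proposition 2.** *If $\mathcal T$ dominates a reduced channel $\mathcal T'$, then for every $p'$ of full support there is $p$ with $(p,\mathcal T)\succeq(p',\mathcal T')$.*

**Proposition 3.** *Let $Q$ and $Q'$ be combinations of $b$ and of prime pairs, with $Q\succeq Q'\succeq Q$. Every prime pair of positive weight in $Q$ is isomorphic to one of positive weight in $Q'$.*

These are proved in App. B, C and D.

*Proof of the theorems.* Let $\mathcal T,\mathcal T'$ be reduced, and suppose that one of $D_{\mathsf d}$, $\mathcal N_0$, $\mathcal N_+$ agrees in every game. An encoder-strict equilibrium bounds $D_{\mathsf d}$ from above, and its distortions belong to $\mathcal N_0$ and $\mathcal N_+$. Hence each channel dominates the other.

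A nonnegative concave function on a simplex approaches its supremum on the interior. So Proposition 2 gives
$$\Phi_F(\mathcal T)=\Phi_F(\mathcal T')\qquad\text{for all }F\in\mathbb F. \tag{1}$$

Summands and tensor factors of reduced channels are reduced, and tensor factors of indecomposable channels are indecomposable. We can thus write
$$\mathcal T\cong\Psi(\mathcal K_1,\dots,\mathcal K_r),\qquad \mathcal T'\cong\Psi'(\mathcal K_1,\dots,\mathcal K_r),$$
where the $\mathcal K_j$ are pairwise non-isomorphic primes, and $\Psi,\Psi'$ are polynomials with nonnegative integer coefficients, evaluated with $\oplus$ and $\otimes$. It suffices to prove $\Psi=\Psi'$. By (1) and Proposition 1, the analytic function
$$g(y)=(\Psi-\Psi')(2^{y_1},\dots,2^{y_r})$$
vanishes at $y(F)=(\log\Phi_F(\mathcal K_j))_j$ for every $F\in\mathbb F$.

Let $F_0=(H_X+I)/2$. The function $F_0(\cdot,\mathcal K_j)$ is continuous and strictly concave, with infinite inward slope at the boundary. It has a unique maximizer $p_j$, which has full support. Put $P_j=(p_j,\mathcal K_j)$.

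The convex set $\mathcal D=\{(F(P_j))_j:F\in\mathbb F\}$ has nonempty interior in $\mathbb R^r$. Otherwise $\sum_jc_jF(P_j)=c_0$ for all $F\in\mathbb F$, with some $c_j\ne0$, $j\ge 1$. By Proposition 1, the combinations
$$\sum_jc_j^+P_j+c_0^-b\qquad\text{and}\qquad\sum_jc_j^-P_j+c_0^+b$$
would simulate each other. They share no prime, which contradicts Proposition 3.

Fix $F\in\mathbb F$ and let $F_\varepsilon=(1-\varepsilon)F_0+\varepsilon F$. The function $F(\cdot,\mathcal K_j)$ is bounded, and it is continuous at $p_j$ by concavity. Near-maximizers of $F_\varepsilon(\cdot,\mathcal K_j)$ therefore tend to $p_j$, and
$$y(F_\varepsilon)=y(F_0)+\varepsilon\big((F(P_j))_j-y(F_0)\big)+o(\varepsilon). \tag{2}$$

Suppose $g\not\equiv0$, and let $g_k$ be its lowest nonzero homogeneous Taylor term at $y(F_0)$. Substituting (2) into $g(y(F_\varepsilon))=0$ shows that $g_k$ vanishes on $\mathcal D-y(F_0)$. This set has nonempty interior, a contradiction. Hence $\Psi=\Psi'$. ∎

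**Remark 2.** A single input distribution would not suffice. Let $\mathcal K_1,\mathcal K_2$ be non-isomorphic primes with equally many inputs. With uniform inputs, $\mathcal K_1^{\otimes2}\oplus\mathcal K_2^{\otimes2}$ and $(\mathcal K_1\otimes\mathcal K_2)\oplus(\mathcal K_1\otimes\mathcal K_2)$ simulate each other by (3) and (4) below. The perturbation (2) is what separates them.

## Appendix A. Preliminary results

Words have $O(n)$ letters from fixed finite alphabets. Two words are *close* if their expected Hamming distance is $o(n)$. We write $\mathbf Z\approx\mathbf Z'$ if $H(\mathbf Z|\mathbf Z')+H(\mathbf Z'|\mathbf Z)=o(n)$. By Fano's inequality, close words satisfy this relation. Thus replacing a word by a close one changes every entropy by $o(n)$.

**Lemma 1.** *Let $C$ be a random variable and let $\mu^C$ be a product law depending on $C$. In each case below, $\mathbf Z$ is close to a word whose conditional law given $C$ is $\mu^C$.*

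1. *$\mathbb E\,D(\mathrm{law}(\mathbf Z|C)\,\|\,\mu^C)=o(n)$.*
2. *$\mu^C=Q^n$, the average letter distribution of $\mathbf Z$ in each block $j$ tends to $P_j$, and $H(\mathbf Z|C)\ge H(Q^n)-o(n)$.*
3. *Given $C$, the positions fall into boundedly many classes, and both laws are invariant under permutations within classes. In each class, the letter counts of $\mathbf Z$ differ from their $\mu^C$-expectations by $o(n)$ in mean.*

*Proof.* Marton's inequality [20] states that any law $\nu$ on $N$ letters can be coupled with a product law $\mu$ at expected Hamming distance at most $\sqrt{N D(\nu\|\mu)(\ln2)/2}$. This gives case 1.

For case 2, apply case 1 to the product of the average letter distributions, then couple each letter to $P_j$.

For case 3, draw the two sets of counts, arrange the two words to agree as much as possible, and apply a common uniform permutation within each class. ∎

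The next lemma is a stable form of double Markovity [22].

**Lemma 2.** *Suppose that $(\mathbf X,\mathbf Y)$ and $(\mathbf X,\tilde{\mathbf Y})$ both have average letter distribution tending to $P_j$ in each block $j$ of $Q$, and that*
$$H(\mathbf X|\mathbf Y,\tilde{\mathbf Y})\ge n(H_X-I)(Q)-o(n).$$
*Then the expected number of positions where $P_j(\cdot|Y_i)\ne P_j(\cdot|\tilde Y_i)$ is $o(n)$.*

*Proof.* Take any limit of the average laws of $(X_i,Y_i,\tilde Y_i)$ in the blocks. By subadditivity of conditional entropy, each block satisfies $H(X|Y,\tilde Y)=H(X|Y)=H(X|\tilde Y)$. So the three posteriors agree almost surely. ∎

The last lemma is a variant of the Friedgut–Kalai–Naor theorem [21]. A function is *additive* if it is a sum of functions of single letters.

**Lemma 3.** *Let $\mathbf Z$ have independent letters with laws from a fixed finite list, and let $\Xi\subset\mathbb R^d$ be finite. For every $\eta>0$ there is $\delta>0$, independent of the length of $\mathbf Z$, with the following property. If a $\Xi$-valued random variable $\zeta$ is within $\delta$ in $L^2$ of an additive function of $\mathbf Z$, then $\zeta$ agrees with probability at least $1-\eta$ with a $\Xi$-valued additive function of at most $|\Xi|$ letters.*

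*Proof.* Consider a sequence of counterexamples with $\delta\to0$. Write the additive function as $c+\sum_ig_i(Z_i)$, with centered terms in order of decreasing variance. The total variance is bounded. Along a subsequence, $c$ converges, and for each fixed $i$ the law of $Z_i$ is constant and $g_i$ converges.

The limit law of the sum is supported on $\Xi$. A sum with $k$ independent nonconstant terms takes more than $k$ values, so $g_i\to0$ for $i\ge|\Xi|$. These remaining terms tend to zero uniformly, since atoms are bounded below. Their sum is asymptotically Gaussian by Lindeberg's theorem, and finiteness of the support forces its variance to vanish.

The limit of $c+\sum_{i<|\Xi|}g_i$ is thus $\Xi$-valued, and its $L^2$ distance from $\zeta$ tends to zero. The two are equal with probability tending to one, a contradiction. ∎

## Appendix B. Proof of Proposition 1

### A. The simulation order

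Definition 7 gives
$$nH_X(Q')\le H(\mathbf X|R)+o(n)\le nH_X(Q)+o(n),$$
$$nI(Q')\le I(\mathbf X';\mathbf Y'|R)+o(n)\le I(\mathbf X;\mathbf Y|R)+o(n)\le nI(Q)+o(n).$$
Hence $H_X,I\in\mathbb F$.

The relation $\succeq$ is reflexive, and it is preserved by sums and positive scaling. We have $(\log|\mathcal X|)\,b\succeq(p,\mathcal T)\succeq0$. For the first relation, send the input noiselessly, and put a one-time pad and the channel noise in $R$. If $Q+\varepsilon b\succeq Q'$ for all $\varepsilon>0$, then $Q\succeq Q'$: discard the extra bits and let $\varepsilon\to0$ slowly with $n$.

We check transitivity. Let $Q\succeq Q'\succeq Q''$.

- Draw $(R_1,\mathbf X'',\mathbf X')$ from the simulation of $Q''$ by $Q'$. Let $\Pi$ be an independent uniform permutation of each block of $Q'$.
- By Lemma 1.3, $\Pi\mathbf X'$ is close to a word $\tilde{\mathbf X}$ having the input law of $Q'^n$.
- Given $\tilde{\mathbf X}$, draw $(R_2,\mathbf X,\mathbf Y,\tilde{\mathbf Y})$ from the simulation of $Q'$ by $Q$, conditionally independently of the earlier variables.
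- Redraw $\tilde{\mathbf Y}$ at the positions where $\tilde{\mathbf X}$ and $\Pi\mathbf X'$ differ, using the input $\Pi\mathbf X'$, and undo $\Pi$. Given $(R_1,\mathbf X'',\mathbf X')$, the resulting word $\mathbf Y'$ is an exact channel output on $\mathbf X'$.
- Draw $\mathbf Y''$ from its conditional law given $(R_1,\mathbf X'',\mathbf X',\mathbf Y')$.

Conditions (a) and (b) hold with $R=(R_1,\Pi,R_2)$, and (c) follows from the chain rule.

The relation is also cancellative. If $Q+Q_0\succeq Q'+Q_0$, induction gives $kQ+Q_0\succeq kQ'+Q_0$. Hence $Q+(c/k)b\succeq Q'$ for a constant $c$ and all $k$, so $Q\succeq Q'$.

We now use the standard duality for such orders (cf. [19]). The differences $Q-Q'$ with $Q\succeq Q'$ form a convex cone $\mathcal C$. The function
$$\rho(v)=\inf\{c\in\mathbb R:cb-v\in\mathcal C\}$$
is sublinear. It is finite, being bounded below by $H_X(v)$. By the Hahn–Banach theorem, for each $v$ there is a linear $F\le\rho$ with $F(v)=\rho(v)$, and any such $F$ belongs to $\mathbb F$.

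If all $F\in\mathbb F$ agree on $Q$ and $Q'$, then $\rho(Q'-Q)=0$. By cancellation, $Q+\varepsilon b\succeq Q'$ for all $\varepsilon>0$, so $Q\succeq Q'$. Symmetry completes part 1.

### B. Products and sums

Nonnegativity and boundedness follow from the bounds above. A point mass and $0$ simulate each other, so $\Phi_F=1$ on the $1\times1$ channel. Sending the input unchanged shows that
$$(\lambda p+(1-\lambda)\tilde p,\mathcal T)\succeq\lambda(p,\mathcal T)+(1-\lambda)(\tilde p,\mathcal T),$$
which gives concavity. It also shows that
$$(p_1,\mathcal T_1)+(p_2,\mathcal T_2)\succeq(\nu,\mathcal T_1\otimes\mathcal T_2) \tag{3}$$
whenever $\nu$ has marginals $p_1,p_2$, with the reverse relation when $\nu=p_1\otimes p_2$. This gives multiplicativity.

Finally, the two combinations
$$\Big(\sum_s\pi_sp_s,\ \bigoplus_s\mathcal T_s\Big)\qquad\text{and}\qquad H(\pi)\,b+\sum_s\pi_s(p_s,\mathcal T_s) \tag{4}$$
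simulate each other. An input word of the direct sum consists of its sequence of component indices and one subword per component. The index sequence is also visible in the output.

In one direction, compress this sequence to $nH(\pi)$ bits with residual entropy $o(n)$, add a one-time pad, and send the subwords separately. In the other, encode $nH(\pi)-o(n)$ bits as an index sequence of type tending to $\pi$, and interleave the subwords. Lengths differ by $o(n)$. The missing outputs are drawn separately, at a cost $o(n)$ in (c).

Maximizing $H(\pi)+\sum_s\pi_s\log\Phi_F(\mathcal T_s)$ over $\pi$ gives additivity. ∎

## Appendix C. Proof of Proposition 2

The claim is trivial if $\mathcal T'$ has one input. Otherwise $P'=(p',\mathcal T')$ has positive mutual information. Let $\delta_0>0$ be the least $\ell_1$ distance between two rows of $\mathcal T'$.

### A. The test games

Fix $M\ge12$. A *label* is a word $a\in\mathcal X'^L$, drawn from $p'^{\otimes L}$. Call $(a,z)\in\mathcal X'^L\times\mathcal Y'^L$ *typical* if its empirical distribution is within $\beta$ of $P'$ in $\ell_1$. We take $\beta\le1/M$ so small that mutual information exceeds $I(P')/2$ on this ball.

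By the method of types, for large $L$ a random label is typical with any fixed $z$ with probability at most $1/4$. It is typical with its own channel output with probability tending to one.

The actions are $v=(y,z)\in\mathcal V=\mathcal Y'^L\times(\mathcal Y'^L\cup\{\bot\})$. An action with $z\ne\bot$ is a *bet*. Define the score
$$s(a,v)=\begin{cases}0&\text{if }z=\bot,\\-1&\text{if }(a,z)\text{ is typical},\\M&\text{otherwise.}\end{cases}$$
Its average $\bar s(v)$ over labels is zero on non-bets and lies in $[M/2,M]$ on bets.

Let $y$ be the output of $\mathcal T'^{\otimes L}$ on $a$, and let $\psi(y)$ be a choice of $z$ minimizing the posterior expected score. Let $q_a\in\Delta(\mathcal V)$ be the law of $(y,\psi(y))$ given $a$, and put $m(v)=\min_aq_a(v)$. Distinct labels satisfy $\|q_a-q_{\tilde a}\|_1\ge\delta_0$. We choose $L\ge M$ so large that
$$s^*:=\mathbb E\langle s(a,\cdot),q_a\rangle\le-1+\frac1M,\qquad \|m\|_1=\Big(\sum_y\min_x\mathcal T'(y|x)\Big)^L\le\frac1M. \tag{5}$$
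In particular, $\mathbb E\,q_a(\text{non-bets})\le1/M$.

Call two labels *adjacent* if they differ in one position, where the two rows span an edge of the convex hull of the rows of $\mathcal T'$. Every face of that hull is the set where some linear functional, with values in $[0,1]$ on the hull, equals 1. Tensor products of such functionals show that each $q_a$ is a vertex of $\operatorname{conv}\{q_a\}$, and that adjacent labels span an edge.

The normal cone
$$N_a=\{\theta\in\mathbb R^{\mathcal V}:\langle\theta,q_a\rangle\le\langle\theta,q_{\tilde a}\rangle\text{ for all }\tilde a\}$$
therefore has an interior point $\theta_a^*$. Choose generators $\theta_{a0}=0,\theta_{a1},\dots,\theta_{ak}$ of $N_a$, with the same $k$ for all labels, and let $\bar\theta_a$ be their average.

The source is $U=(a,j)$, with $j$ uniform on $\{0,\dots,k\}$ and independent of $a$. For $\Lambda\ge1$, define
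$$d_{\mathsf e}((a,j),\cdot)=\theta_{aj}+\Lambda^{-2}\theta^*_a,\qquad d_{\mathsf d}=s+\Lambda g,\qquad g((a,j),\cdot)=\bar\theta_a-\theta_{aj}.$$

Over $\mathcal T'$, consider the following strategies at block length $L$. The encoder sends the label of $U_1$. The decoder plays $(y,\psi(y))$ at time 1 and a fixed non-bet at all other times.

The encoder's strategy is its unique best response, because $\theta_{aj}+\Lambda^{-2}\theta_a^*$ is interior to $N_a$. The decoder's strategy is a best response, because $g$ has zero posterior mean for every action. This is an encoder-strict equilibrium with decoder distortion $s^*/L$.

### B. Incentive constraints

Apply domination with $\varepsilon=\Lambda^{-4}$ to obtain $(\sigma,\tau)$ over $\mathcal T$, of length $n=n(\Lambda)$. Let $\varphi:\mathcal U^n\to\mathcal X^n$ be an exact best response to $\tau$ for the distortion $d=d_{\mathsf e}+\Lambda^{-3}d_{\mathsf d}$. Comparing $\varphi$ with $\sigma$ gives
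$$d^n_{\mathsf d}(\varphi,\tau)\le d^n_{\mathsf d}(\sigma,\tau)+\Lambda^3\varepsilon\le s^*/L+2/\Lambda. \tag{6}$$
Note that $d(u,\cdot)=\theta_u+O(\Lambda^{-2})$.

Let $t$ be uniform on $\{1,\dots,n\}$. For $u\in\mathcal U$, consider the input that $\varphi$ would send if $U_t$ were replaced by $u$. Let $w_u\in\Delta(\mathcal V)$ be the law of $V_t$ under this input. Let $\gamma_u$ be the expected total $d$-distortion at the other times, shifted so that $\min_u\gamma_u=0$.

The family $(w_u,\gamma_u)_u$ is independent of $U_t$. Optimality of $\varphi$ implies that the $\gamma_u$ are uniformly bounded, and that
$$\Gamma(u,\tilde u):=\langle\theta_u,w_{\tilde u}-w_u\rangle+\gamma_{\tilde u}-\gamma_u\ge-O(\Lambda^{-2}).$$
With $j'$ an independent copy of $j$, the definition of $g$ gives
$$\mathbb E\,g(U_t,V_t)=\mathbb E\,\Gamma((a,j),(a,j')).$$
Together with (6), this yields $\mathbb E\,s\le s^*/L+O(1/\Lambda)$ and $\mathbb E\,g\to0$.

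Let $\Lambda\to\infty$ along a subsequence on which $(w_u,\gamma_u)_u$ converges in law. In the limit, $\mathbb E\,s\le s^*/L$. Almost surely $\Gamma\ge0$, with equality for types that share a label.

Taking $u=(a,0)$ shows that all $\gamma_u$ vanish. It follows that $\langle\theta_{aj},w_{(a,j')}-w_{(a,0)}\rangle=0$ for all $j,j'$. The $\theta_{aj}$ span $\mathbb R^{\mathcal V}$, so $w_{(a,j)}=w_a$ depends only on the label. The remaining constraints read
$$\langle\theta,w_{\tilde a}-w_a\rangle\ge0\qquad\text{for all }\theta\in N_a.$$

For adjacent labels, $N_a\cap N_{\tilde a}$ spans the hyperplane orthogonal to $q_{\tilde a}-q_a$. Hence $w_{\tilde a}-w_a=\lambda(q_{\tilde a}-q_a)$ for some $\lambda\ge0$.

Two adjacency moves in different positions form a square, whose four vectors $q_a$ are linearly independent. Summing around the square shows that its four coefficients $\lambda$ are equal. Since $L\ge2$ and the edge graph of a polytope is connected, all the coefficients are equal. Thus
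$$w_a=\omega+\lambda(q_a-m),\qquad \omega=\min_aw_a\ge0, \tag{7}$$
where $(\omega,\lambda)$ is random and independent of the true label.

### C. The channel input identifies the labels

By (5) and (7),
$$0>\mathbb E\,s=\mathbb E\big[\langle\bar s,\omega\rangle-\lambda\langle\bar s,m\rangle+\lambda s^*\big]\ge\tfrac M2\,\mathbb E\,\omega(\text{bets})-2\,\mathbb E\lambda.$$
Let $w^\flat$ be the restriction to bets of the law of $V_t$ given the channel input, and let $\mu$ be its mass. Then
$$\mathbb E\|w^\flat-\lambda q_a\|_1\le\mathbb E\big[\omega(\text{bets})+\lambda\|m\|_1+\lambda q_a(\text{non-bets})\big]\le6\,\mathbb E\lambda/M.$$
The same bound holds for $\mathbb E|\mu-\lambda|$. So $\mathbb E\lambda\le2\,\mathbb E\mu$ and $\mathbb E\|w^\flat-\mu q_a\|_1\le24\,\mathbb E\mu/M$. Also $\mathbb E\mu\ge|s^*|/L>0$.

By convergence in law, we can now fix a finite $\Lambda$ for which
$$\mathbb E\,s\le-\frac{1-2/M}{L},\qquad \mathbb E\|w^\flat-\mu q_a\|_1\le\frac{25}{M}\,\mathbb P(\text{bet}).$$
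Let $\hat a$ minimize $\|w^\flat-\mu q_{\hat a}\|_1$. It is a function of $t$ and the channel input. If $\hat a\ne a$, then $\delta_0\mu\le2\|w^\flat-\mu q_a\|_1$. Therefore
$$\mathbb P(\text{bet})\ge\frac{1-2/M}{L},\qquad \mathbb P(\text{atypical}\mid\text{bet})\le\frac1M,\qquad \mathbb P(\hat a\ne a\mid\text{bet})\le\frac{50}{\delta_0M}. \tag{8}$$

### D. Construction of the simulation

Repeat this code on independent blocks to fill $N$ channel uses, with input $\mathbf X$ and output $\mathbf Y$. Keep each bet independently with the probability that makes the density of kept times equal to $(1-2/M)/L$. Let $S$ be the set of kept times, and let $R_0$ contain the decoder's randomness and these coin tosses.

Concatenate the labels at the times in $S$ into $\mathbf X'$, and the corresponding words $z$ into $\mathbf Y'$. Truncate or pad both to length $N$, using fresh $p'$-distributed letters for $\mathbf X'$ and a fixed letter for $\mathbf Y'$.

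Let $M\to\infty$ slowly with $N$, along a subsequence of values for which the average input distribution converges to some $p$. The law of large numbers and (8) give the following.

- The empirical distributions of $\mathbf X$ and $(\mathbf X',\mathbf Y')$ tend to $p$ and $P'$.
- $H(S)\le Nh(1/L)=o(N)$, where $h$ is the binary entropy.
- $\mathbf Y'$ is a function of $(\mathbf Y,R_0)$.
- $H(\mathbf X'|\mathbf X)=o(N)$, because the estimates $\hat a$ and the set $S$ give a word close to $\mathbf X'$.

Three replacements by close words complete the proof.

First, the labels are i.i.d. and have mutual information at most $H(S)$ with $(R_0,S)$. By Lemma 1.1 we can make $\mathbf X'$ i.i.d. and independent of $R_0$.

Second, $I(\mathbf X';\mathbf Y|R_0,\mathbf X)=o(N)$. By Lemma 1.1 we can make $\mathbf Y$ an exact channel output given $(R_0,\mathbf X',\mathbf X)$.

Third, apply an independent uniform permutation $\Pi$ to the positions of $(\mathbf X',\mathbf Y')$. By Lemma 1.3, with classes given by the letters of the permuted $\mathbf X'$, we can make $\mathbf Y'$ an exact output of $\mathcal T'$ on this word.

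Definition 7 now holds with $R=(R_0,\Pi)$. ∎

## Appendix D. Proof of Proposition 3

### A. Mutual simulation is reversible

By Proposition 1, $H_X$ and $I$ agree on $Q$ and $Q'$. Take a simulation of $Q'$ by $Q$. The two chains of inequalities at the start of App. B are tight up to $o(n)$. Hence $H(\mathbf X|\mathbf X',R)=o(n)$. With $C=(\mathbf Y',R)$, both $H(\mathbf X|C)$ and $H(\mathbf X|C,\mathbf Y)$ equal $n(H_X-I)(Q)+o(n)$.

Let $\tilde{\mathbf Y}$ be a conditionally independent copy of $\mathbf Y$ given $(\mathbf X,C)$. Then
$$I(\mathbf X;\mathbf Y,\tilde{\mathbf Y}|C)\le2I(\mathbf X;\mathbf Y|C)=o(n),$$
so Lemma 2 applies. Distinct outputs of a reduced channel have distinct posteriors, so $\mathbf Y$ and $\tilde{\mathbf Y}$ are close. Therefore
$$H(\mathbf Y|C)=I(\mathbf X;\mathbf Y|C)+H(\mathbf Y|\mathbf X,C,\tilde{\mathbf Y})=o(n).$$
It follows that $H(\mathbf Y'|R)=H(\mathbf Y|R)+o(n)=nH_Y(Q)+o(n)$. Thus $H_Y(Q)\le H_Y(Q')$, and equality holds by symmetry.

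Both $(\mathbf X,\mathbf Y)$ and $(\mathbf X',\mathbf Y')$ now satisfy Lemma 1.2 conditionally on $R$. We replace them by close words and fix a suitable value of $R$. This gives a coupling of $\mathbf Z=(\mathbf X,\mathbf Y)\sim Q^n$ and $\mathbf Z'=(\mathbf X',\mathbf Y')\sim Q'^n$ with
$$\mathbf X\approx\mathbf X',\qquad \mathbf Y\approx\mathbf Y'. \tag{9}$$

### B. A weak observation of both words

For a pair $P$ with support $\mathcal Z$, let $\kappa$ be the kernel $X\to Y\to X$ and $\tilde\kappa$ the kernel $Y\to X\to Y$. Given $Z=(x,y)$, draw $W$ from $\kappa^\ell(x,\cdot)\otimes\tilde\kappa^\ell(y,\cdot)$.

For $P=b$, the variable $W$ determines $Z$. For a prime pair, both kernels are irreducible and aperiodic. So $P(w|z)>0$ for large $\ell$, and $P(\cdot|w)\to P$ as $\ell\to\infty$.

Each kernel is a linear map composed with its adjoint, so its powers have the same null space as that map. Since the channel is reduced, the rows of $\kappa^\ell$ are distinct, and so are those of $\tilde\kappa^\ell$. Hence
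$$\xi(z)=(\log P(w|z))_w\quad\text{modulo constant vectors}$$
is injective on $\mathcal Z$. We use the same symbol $\xi$ for every prime pair.

There are finitely many partitions of the supports, and finitely many bijections between them. We can therefore fix $\ell$ so large that, for the prime pairs $P,P'$ occurring in $Q$ and $Q'$:

- **(i)** partitions of $\mathcal Z$ that are independent under some $P(\cdot|w)$ are independent under $P$;
- **(ii)** a bijection carrying some $P(\cdot|w)$ to some $P'(\cdot|w')$ carries $P$ to $P'$.

Extend the coupling (9) to a stationary Markov path that alternates between copies of $(\mathbf X,\mathbf X')$ and copies of $(\mathbf Y,\mathbf Y')$, with $2\ell$ further steps on each side. Let $\mathbf W$ collect the two unprimed endpoints and $\mathbf W'$ the two primed ones. Then $\mathbf W\approx\mathbf W'$.

Consecutive unprimed words have law $Q^n$. By (9), the entropy of the unprimed path is within $o(n)$ of that of the Markov chain with these consecutive laws. This entropy deficit equals its divergence from that chain, which is a product over positions. By Lemma 1.1, we may thus assume that the letters $(W_i,Z_i)$ are independent, with the laws described above. The same holds for $(W'_t,Z'_t)$.

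Finally, put $C=(\mathbf W,\mathbf W')$. Since $I(\mathbf Z;\mathbf W'|\mathbf W)=o(n)$, Lemma 1.1 lets us assume that, given $C$, the letters $Z_i$ are independent with laws $P(\cdot|W_i)$. We do the same for $\mathbf Z'$. These replacements preserve (9).

### C. Additivity

Draw two conditionally independent copies $(\mathbf Z^1,\mathbf Z'^1)$ and $(\mathbf Z^2,\mathbf Z'^2)$ given $C$. Exchange the letters of $\mathbf Z^1$ and $\mathbf Z^2$ on a set $J$ of positions, obtaining $\mathbf Z^3$ and $\mathbf Z^4$. These are again conditionally independent copies of $\mathbf Z$. Draw $\mathbf Z'^3,\mathbf Z'^4$ independently from the law of $\mathbf Z'$ given $(C,\mathbf Z)$, evaluated at $\mathbf Z^3,\mathbf Z^4$.

By (9), $(\mathbf Z'^1,\mathbf Z'^2)\approx(\mathbf Z'^3,\mathbf Z'^4)$. Apply Lemma 2 with input $\mathbf W'$ and these two outputs. At a prime position $t$, equality of the posteriors means that
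$$\Delta_t:=\xi(Z_t'^1)+\xi(Z_t'^2)-\xi(Z_t'^3)-\xi(Z_t'^4)=0.$$
Thus $\sum_t\mathbb E|\Delta_t|^2=o(n)$. This holds for every sequence of sets $J$, hence also on average over a uniformly random $J$.

Condition on $C$. Write
$$\xi(Z'_t)=\sum_A\zeta_A(\mathbf Z)+\zeta_*,$$
where the sum is the Efron–Stein decomposition of $\mathbb E[\xi(Z'_t)|\mathbf Z]$, indexed by sets $A$ of positions, and $\zeta_*$ is the residual. A term $\zeta_A$ cancels from $\Delta_t$ unless $A$ meets both $J$ and its complement. In that case its four copies are orthogonal. Averaging over $J$,
$$\mathbb E|\Delta_t|^2\ge4\|\zeta_*\|^2+2\sum_{|A|\ge2}\|\zeta_A\|^2.$$
So the squared distances from the $\xi(Z'_t)$ to additive functions of $\mathbf Z$ have sum $o(n)$, on average over $C$. The symmetric statement holds as well.

We fix a value of $C$ for which both statements and (9) hold. The noiseless letters are now constant, and we discard them.

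### D. Exact local maps

By Lemma 3, for all but $o(n)$ positions $t$, we have $Z'_t=f_t(\mathbf Z)$ with probability $1-o(1)$, uniformly in $t$. Here $\xi\circ f_t$ is additive and depends on a set $S_t$ of bounded size, which we take minimal. At the exceptional positions, let $f_t$ be constant. Define $f'_i$ and $S'_i$ symmetrically, and put $f=(f_t)_t$ and $f'=(f'_i)_i$.

If $i\in S_t$, the variance of $\mathbb E[\xi(Z'_t)|Z_i]$ is bounded below. The $Z'_t$ are independent, so Bessel's inequality shows that $N(i)=\{t:i\in S_t\}$ has bounded size. The graph joining each $t$ to $S_t$ and each $i$ to $S'_i$ therefore has bounded degree.

Functions of boundedly many letters have only finitely many possible joint laws. For large $n$, we conclude the following.

- For all but $o(n)$ positions, $f'_i(f(\mathbf z))=z_i$ for every $\mathbf z$, and $f_t(f'(\mathbf z'))=z'_t$ for every $\mathbf z'$.
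- Any boundedly many of the $f_t(\mathbf Z)$, at non-exceptional positions, have exactly the joint law of the corresponding $Z'_t$. The same holds for $f'$.

Moreover, for all but $o(n)$ positions, the input component of $f_t(\mathbf z)$ depends only on the input components of $\mathbf z$. Otherwise we could select a positive fraction of violating positions with disjoint sets $S_t$. Their input components would be conditionally independent given $\mathbf X$, with conditional entropies bounded below, contradicting (9). The same argument applies to output components and to $f'$.

In the block of the given prime pair $P$, choose a position $i$ such that all these properties hold at every position within distance 10 of $i$. This is possible because the degrees are bounded.

### E. Identification of the prime

Fix a background word in which every $\xi(z_j)$, $j\ne i$, is a vertex of the convex hull of its alphabet. Let $\mathbf z(z)$ be this word with the letter $z$ at position $i$. For $t\in N(i)$, put $h_t(z)=f_t(\mathbf z(z))$. By additivity and minimality of $S_t$, each $h_t$ is nonconstant. The map $h=(h_t)_{t\in N(i)}$ is injective, since $f'_i$ recovers $z$.

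*The image of $h$ is a product set.* Take two letters $z,\tilde z$. For $t\in N(i)$, let $\mathbf m^t$ be $f(\mathbf z(z))$ with its letter at $t$ replaced by $h_t(\tilde z)$. For $j\ne i$ within distance 2 of $i$, additivity gives
$$\sum_{t\in N(i)}\big[\xi(f'_j(\mathbf m^t))-\xi(z_j)\big]=\xi\big(f'_j(f(\mathbf z(\tilde z)))\big)-\xi(z_j)=0.$$
Since $\xi(z_j)$ is a vertex, every term vanishes. So $f'(\mathbf m^t)$ agrees with the background at these positions. The letter $\hat z=f'_i(\mathbf m^t)$ then satisfies
$$h_s(\hat z)=f_s(f'(\mathbf m^t))=m^t_s\qquad\text{for all }s\in N(i).$$
Thus the image of $h$ is closed under exchanging one coordinate, and it is a product. The same conclusion holds at the positions near $i$.

*The variables $h_t(Z_i)$ are independent.* Write $\xi(f_s(\mathbf z))$ as a constant plus $\sum_{j\in S_s}g_{sj}(z_j)$. Then $g_{ti}$ and $h_t$ induce the same partition. Suppose that $f_t(\mathbf z)=f_t(\tilde{\mathbf z})$. By the product property at each $j\in S_t$, there is a word $\hat{\mathbf z}$, equal to $\mathbf z$ outside $S_t$, with
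$$g_{tj}(\hat z_j)=g_{tj}(\tilde z_j),\qquad g_{sj}(\hat z_j)=g_{sj}(z_j)\quad(s\ne t).$$
Then $f(\hat{\mathbf z})=f(\mathbf z)$, so $\hat z_i=z_i$ and $g_{ti}(\tilde z_i)=g_{ti}(z_i)$. Hence $h_t(Z_i)$ is a function of $f_t(\mathbf Z)$, and these variables are independent for $t\in N(i)$. By (i), the $h_t$ are also independent under $P$.

*There is only one factor.* Two letters $z,\tilde z$ have the same input component if and only if $h_t(z),h_t(\tilde z)$ do for every $t\in N(i)$. One direction uses $f$ and the other uses $f'_i$. The same is true of output components. So $h$ identifies $P$ with a product of pairs indexed by $N(i)$, none of which is a point mass.

A factor with a single input would give proportional columns, so every factor has at least two inputs. Since $P$ is prime, $N(i)=\{t\}$ for a single position $t$.

The same reasoning gives $N(j)=\{t\}$ for every $j\in S_t$. Since $f'_j\circ f$ recovers $z_j$, each such $j$ satisfies $t\in S'_j$. By the symmetric argument at $t$, only one position $j$ has this property. Therefore $S_t=\{i\}$.

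Thus $h_t$ is injective and carries $P(\cdot|W_i)$ to $P'(\cdot|W'_t)$, where $P'$ is the prime pair at position $t$. It is a bijection of the supports that respects input and output components. By (ii), it is an isomorphism from $P$ to $P'$. ∎

## References

[1] M. Le Treust and T. Tomala, "Point-to-point strategic communication," arXiv:2010.12480, 2020.

[2] V. P. Crawford and J. Sobel, "Strategic information transmission," *Econometrica*, vol. 50, 1982.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[4] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, vol. 75, 2007.

[5] M. Le Treust and T. Tomala, "Persuasion with limited communication capacity," *Journal of Economic Theory*, vol. 184, 2019.

[6] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

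[7] M. Kanabar and J. Scarlett, "Mismatched rate-distortion theory: Ensembles, bounds, and general alphabets," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[8] M. Le Treust and T. Tomala, "Single-letter characterization of the mismatched distortion-rate function," arXiv:2501.14081, 2025.

[9] A. Blume, O. J. Board, and K. Kawamura, "Noisy talk," *Theoretical Economics*, vol. 2, 2007.

[10] R. Nasser, "A characterization of the Shannon ordering of communication channels," arXiv:1705.01394, 2017.

[11] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, vol. 16, 1987.

[12] G. C. Shephard, "Decomposable convex polyhedra," *Mathematika*, vol. 10, 1963.

[13] P. Lahr and A. Niemeyer, "Extreme points in multi-dimensional screening," preprint, 2024.

[14] K. Marton, "The problem of isomorphy for general discrete memoryless stationary correlated sources," *Z. Wahrsch. verw. Gebiete*, vol. 63, 1983.

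[15] K. Marton, "Sequences achieving the boundary of the entropy region for a 2-source are virtually memoryless," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[16] R. Matveev and J. W. Portegies, "Tropical limits of probability spaces, Part I," arXiv:1704.00297, 2017.

[17] V. Strassen, "The asymptotic spectrum of tensors," *J. reine angew. Math.*, vol. 384, 1988.

[18] P. Vrana, "Probabilistic refinement of the asymptotic spectrum of graphs," *Combinatorica*, vol. 41, 2021.

[19] T. Fritz, "Resource convertibility and ordered commutative monoids," *Mathematical Structures in Computer Science*, vol. 27, 2017.

[20] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Annals of Probability*, vol. 24, 1996.

[21] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Advances in Applied Mathematics*, vol. 29, 2002.

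[22] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
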